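\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\U}{\mathcal U}
\newcommand{\I}{\mathcal I}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\deq}{\triangleq}

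\title{Bandit Submodular Maximization under Matroid Constraints:\\
A Tight $T^{2/3}$ Lower Bound with I.I.D.\ Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimax $(1-1/e)$-regret of bandit monotone submodular maximization over rank-$k$ matroids on $n$ elements, against an oblivious adversary. For $C\log n\le k\le n/C$ and a polynomial range of horizons, we show that it is $\Theta(\min\{T,(nk)^{1/3}T^{2/3}\})$, with absolute constants. The main contribution is the lower bound. It holds for a partition matroid, i.i.d.\ reward functions, exact observations, and learners with unlimited computation. It also separates matroids from cardinality constraints: at logarithmic rank, a partition matroid forces regret $\widetilde\Omega(n^{3/2})$, whereas a cardinality constraint is known to allow $\widetilde O(n)$ at every horizon.

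The obstacle to such a bound is that approximate regret can be negative, so a learner that finds the optimum recovers everything it spent on exploration. We construct rewards for which costly exploration is necessary to reach the factor $1-1/e$, yet does not reveal the optimum. A polynomial-time algorithm matches the bound on every matroid.
\end{abstract}

\tableofcontents

\section{Introduction}

A system that repeatedly fills a page with advertisements, or assigns sensors to regions, chooses a combination of items and then sees only how well the whole combination performed. Monotone submodular rewards model the overlap between the items, and a matroid models the rules that a combination must obey. When the reward is known, the best approximation factor available from polynomially many value queries is $1-1/e$ \citep{nw78,ccpv11}. An online learner is therefore compared with this fraction of the best fixed feasible set, and its shortfall is its $(1-1/e)$-regret.

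With bandit feedback, upper bounds on this regret have repeatedly come out at $T^{2/3}$. \citet{sg08} obtained that rate for cardinality constraints, and \citet{wan23} for partition matroids. \citet{wz26} reached every matroid, with regret $\widetilde O((nk^2)^{1/3}T^{2/3})$, and \citet{qa26} removed the logarithms. Whether the exponent $2/3$ is necessary was raised as an open problem by \citet{wan23} and by \citet{fourati23}.

Recent results for cardinality constraints suggest that it might not be. There, \citet{nt26} obtain regret $O(k\sqrt{nT\log(n/k)})$, and \citet{qa26} obtain $O(\min\{(nk)^{1/3}T^{2/3},nk^3\})$. This leaves the following question.
\begin{quote}
\emph{Under matroid constraints, is the $T^{2/3}$ rate a property of the problem or only of the known algorithms?}
\end{quote}
The horizon in this question has to be tied to the size of the problem. On a fixed matroid, \textsc{Exp3} run over all bases has $(1-1/e)$-regret bounded independently of $T$, although the bound is exponentially large \citep[Theorem~3.1]{auer02}. We show that over a polynomial range of horizons the rate is a property of the problem, and we determine its dependence on $n$ and $k$.

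\paragraph{Main result.}
Let $R^\star(n,k,T)$ be the minimax expected $(1-1/e)$-regret against an oblivious adversary, maximized over rank-$k$ matroids on $n$ elements. The model is that of \citet{wz26} and is recalled in Section~\ref{sec:prelim}. Put
\begin{equation}
T_{\max}(n,k)\deq\frac{\max\bigl\{n^{7/4}k^{1/4},\ nk\min\{k,\sqrt n\}^3\bigr\}}{\log^3n}.
\label{eq:tmax}
\end{equation}
The following statement combines Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\begin{theorem}
\label{thm:main}
There are absolute constants $c,C>0$ such that, whenever $C\log n\le k\le n/C$ and $1\le T\le c\,T_{\max}(n,k)$,
\[
R^\star(n,k,T)=\Theta\Bigl(\min\bigl\{T,\ (nk)^{1/3}T^{2/3}\bigr\}\Bigr).
\]
The lower bound holds for a partition matroid with unit capacities and i.i.d.\ rewards. The upper bound holds for all $n,k,T$ and is attained by an oracle-polynomial algorithm.
\end{theorem}

To our knowledge, no $T^{2/3}$ lower bound on $(1-1/e)$-regret was known for submodular set functions with an oblivious or a stochastic adversary. The theorem shows that the factor $n^{1/3}T^{2/3}$ in the bound of \citet{wz26} is optimal in this range, and that the correct dependence on the rank is $k^{1/3}$. Taking $k=\lceil C\log n\rceil$ and $T=\lfloor c\,T_{\max}\rfloor$ gives a separation between constraint classes.

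\begin{corollary}
\label{cor:separation}
There are partition matroids of rank $O(\log n)$ on which every learner has worst-case $(1-1/e)$-regret $\Omega((n/\log n)^{3/2})$ at a horizon $T=\widetilde\Theta(n^{7/4})$. In particular, no bound of the form $\operatorname{poly}(k,\log n,\log T)\sqrt{nT}$ holds for partition matroids.
\end{corollary}

For a cardinality constraint of the same rank, the regret is $O(n\log^3n)$ at all horizons \citep{qa26}. Thus neither that bound nor the square-root bound of \citet{nt26} extends to matroids.

We do not determine $R^\star$ for $T$ beyond $T_{\max}$, nor the minimax regret for cardinality constraints. We also make no attempt to optimize the constants in the lower bound, and the proof gives very poor ones.

\subsection{Technical Overview}

A $T^{2/3}$ lower bound usually has the following form \citep{cls06}. A hidden parameter is worth $\eps$ per round, and learning it takes $J\approx nk/\eps^2$ exploratory plays, each of constant cost. The regret is then at least $\min\{\eps T,J\}$, and the two terms balance at $\eps=(nk/T)^{1/3}$.

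\paragraph{Why planting the optimum is not enough.}
Suppose that the hidden parameter is the optimal set. After $J$ plays the learner finds it, and from then on beats the $(1-1/e)$ benchmark by a constant in every round. Since $J\ll T$, the total regret is negative. We therefore need two kinds of hidden information. The first must be necessary for reaching the benchmark, expensive to learn, and worth only $O(\eps)$ per round. The second is the optimum itself, which must stay hidden even from a learner that explores in every round.

\paragraph{First try: a block of low-value elements.}
Divide the parts of a partition matroid into \emph{heavy} parts, which carry almost all the reward, and \emph{light} parts, whose total value is $O(\eps)$. Hide one \emph{key} element in each light part, and let the key be visible only when many heavy parts are left empty. This fails for rewards in $[0,1]$. A set of light elements alone has mean $O(\eps)$, hence variance $O(\eps)$, so it reveals the key faster than intended by a factor $1/\eps$. The key must be invisible when the heavy parts are nearly empty, and also when they are nearly full.

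\paragraph{A lock that opens in two steps.}
We construct a monotone submodular function with exactly this behavior. Besides the key $Z$, it hides a set $W$ containing a small constant fraction of the heavy elements. As long as a play contains few elements of $W$ and $Z$, its value does not depend on $W$, and it depends on $Z$ only if between one third and two thirds of the heavy parts are occupied. All such plays fall short of the factor $1-1/e$ by a constant. The learner has to find much of $Z$ before it can find $W$.

\paragraph{Charging for exploration.}
The lock receives weight $\eps$. The remaining weight goes to a \emph{toll function} of the heavy elements, whose optimum $O$ is hidden inside $W$. Plays that miss $O$ earn essentially no more than the benchmark from it, and plays that can see the key lose a constant. Since $W$ is large, knowing $W$ does not reveal $O$. We use two toll functions, one for each term in \eqref{eq:tmax}. The second relies on the unit capacities, and it is responsible for Corollary~\ref{cor:separation}.

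\paragraph{Estimating all coordinates from one play.}
The estimator of \citet{wz26} measures one exchange per exploratory round. To save a factor $k$ in its variance, we sample an independent set $A$ with marginals $x$ and measure the marginal values of all its elements at once. This is valid if conditioning on $j\in A$ makes the rest of $A$ stochastically smaller. We show that the maximum-weight independent set under suitable log-concave random weights has this property in every matroid.

\subsection{Related Work}

\paragraph{Offline submodular maximization.}
Hiding an optimum behind a symmetric function goes back to \citet{nw78}, and our first toll function is a version of their example. The smoothing step in Section~\ref{sec:lock} follows the symmetry-gap method of \citet{msv08} and \citet{vondrak13}. Our second toll function is modeled on the tight examples for non-oblivious local search of \citet{fw12}. The gain vector in our algorithm uses the weights of the potential of \citet{fw14}.

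\paragraph{Adversarial bandit submodular maximization.}
The closest algorithms are those of \citet{wz26} and \citet{qa26}. Like them, we bound approximate regret by linear regret over a matroid polytope and estimate the linear term from feasible plays. \citet{qa26} also use a square-root regularizer, and they already obtain $(nk)^{1/3}T^{2/3}$ for cardinality constraints. The additional ingredient for general matroids is Lemma~\ref{lem:polar}.

\paragraph{Stochastic submodular bandits.}
\citet{nie22} give an explore-then-commit algorithm with regret of order $T^{2/3}$. \citet{tjj24} prove $T^{2/3}$ lower bounds against a robust greedy benchmark. That benchmark can exceed $1-1/e$ times the optimum by a constant, so their bounds do not apply to $(1-1/e)$-regret.

\paragraph{Negative dependence.}
The property in Lemma~\ref{lem:polar} is called weak negative regression by \citet{qs22}. The distribution we use is known in geometry: its probabilities are the barycentric coordinates of \citet{warren96}, in the polar-volume form of \citet{ju05}.

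\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:lock} and~\ref{sec:toll} construct the lock and the toll functions, and Section~\ref{sec:lower} combines them into the lower bound. Section~\ref{sec:upper} gives the matching algorithm, whose implementation is described in Appendix~\ref{app:sampling}.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $\alpha\deq1-1/e$ and logarithms are natural.

\paragraph{Submodular functions.}
Let $\U$ be a ground set of size $n$. We write $S+j$ and $S-j$ for adding and removing an element, and $\1_S$ for the incidence vector of $S$. A \emph{reward function} is a map $f:2^{\U}\to[0,1]$ with $f(\varnothing)=0$ whose marginals $f(S+j)-f(S)$ are nonnegative and nonincreasing in $S\subseteq\U-j$.

\paragraph{Matroids.}
Let $\M=(\U,\I)$ be a matroid of rank $k\ge1$, and let $P(\M)\deq\operatorname{conv}\{\1_S:S\in\I\}$ be its independence polytope. In a partition matroid with unit capacities, a set is independent when it has at most one element in each part.

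\paragraph{Bandit protocol.}
The reward functions $f_1,\ldots,f_T$ are fixed in advance. In round $t$ the learner plays $S_t\in\I$ and observes only $f_t(S_t)$. Its regret is
\[
R_\alpha(T)\deq\alpha\max_{S\in\I}\sum_{t=1}^Tf_t(S)-\E\sum_{t=1}^Tf_t(S_t).
\]
When the $f_t$ are drawn i.i.d.\ with mean $\bar f$, we also use the pseudo-regret
\[
\bar R_\alpha(T)\deq\alpha T\max_{S\in\I}\bar f(S)-\E\sum_{t=1}^T\bar f(S_t).
\]
It is at most the average of $R_\alpha(T)$ over the sampled sequences. A lower bound on $\bar R_\alpha(T)$ therefore gives the same bound on $R_\alpha(T)$ for some fixed sequence.

\paragraph{Multilinear extension.}
For $x\in[0,1]^{\U}$, let $F(x)$ be the expected value of $f$ on a set that contains each $j$ independently with probability $x_j$.

\begin{lemma}[{\citealp{ccpv11}; see \citealp[Section~2]{wz26}}]
\label{lem:multilinear}
For a reward function $f$, the derivative $\partial_jF(x)$ is nonnegative, does not depend on $x_j$, and is nonincreasing in $x$. Moreover, $\sum_{j\in O}\partial_jF(x)\ge f(O)-F(x)$ for every $O\subseteq\U$.
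\end{lemma}

\paragraph{Information inequalities.}
We use Pinsker's inequality, the chain rule for relative entropy, and $\KL\le\chi^2$. We also use Fano's inequality in the following form. If an event has probability at most $p<1$ under the product of the marginal laws of $X$ and $Y$, then its probability under their joint law is at most
\begin{equation}
\frac{I(X;Y)+\log2}{\log(1/p)}.
\label{eq:fano}
\end{equation}

\section{The Lock Function}
\label{sec:lock}

The lock is a function of four variables. In Section~\ref{sec:lower}, $w$ will measure the heavy elements in $W$ and $v$ the other heavy elements. Likewise, $z$ will measure the key elements and $y$ the other light elements.

\begin{theorem}
\label{thm:lock}
There are constants $\theta,\Delta\in(0,1)$ and a smooth function $G:[0,1]^4\to[0,1/4]$ with the following properties.
\begin{enumerate}
\item[(i)] All first partial derivatives of $G$ are nonnegative, and all second partial derivatives are nonpositive. Also $G(0,0,0,0)=0$ and $G(1/3,0,0,0)>0$.
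\item[(ii)] There are a function $\Gamma$ and a bounded function $b$, vanishing outside $(1/3,2/3)$, such that
\[
G(v,w,y,z)=\Gamma(v+w,y+z)+z\,b(v+w)\qquad\text{whenever }w,z\le\theta.
\]
\item[(iii)] If $w,z\le\theta$, $v+w\le1$ and $y+z\le1$, then $G(v,w,y,z)\le\alpha\,G(0,1,0,1)-\Delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first construct a function that satisfies (ii) to first order at $w=z=0$, and then make the identity exact nearby.

\paragraph{Step 1: a function that is affine in the hidden variables.}
Let $b_0\ge0$ be smooth, not identically zero, and zero outside $(1/3,2/3)$. Define
\begin{align*}
B(v)&\deq\int_0^ve^sb_0(s)\,ds, &
\beta(v)&\deq\tfrac15e^{-v}+b_0(v),\\
U(v,y)&\deq e^{-v}\Bigl(1+\frac{v-y}5+B(v)\Bigr), &
a(v,y)&\deq U(v,y)-\beta(v).
\end{align*}
Writing partial derivatives as subscripts, we have
\begin{equation}
U_v=-a,\qquad U_y=-\tfrac15e^{-v}=b_0-\beta.
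\label{eq:U}
\end{equation}
If $b_0$ were zero, we would have
\[
a=\tfrac15e^{-v}(4+v-y),\qquad a_v=-\tfrac15e^{-v}(3+v-y),\qquad a_{vv}=\tfrac15e^{-v}(2+v-y).
\]
By scaling $b_0$ down we may therefore assume that, for $v,y\in[0,1]$,
\[
a>0,\quad a_v<0,\quad a_{vv}>0,\qquad \beta>0,\quad\beta'<0,\quad\beta''>0.
\]
In addition, $a_y=-e^{-v}/5$, $a_{vy}=e^{-v}/5$ and $a_{yy}=0$. Fix this $b_0$ and set
\[
G^0(v,w,y,z)\deq1-(1-w)\,a(v,y)-(1-z)\,\beta(v).
\]
Its first derivatives are nonnegative on $[0,1]^4$. Its second derivatives are zero except for
\begin{gather*}
G^0_{vv}=-(1-w)a_{vv}-(1-z)\beta'',\qquad G^0_{vy}=-(1-w)a_{vy},\\
G^0_{vw}=a_v,\qquad G^0_{yw}=a_y,\qquad G^0_{vz}=\beta',
\end{gather*}
all of which are nonpositive. Finally,
\begin{equation}
G^0(0,0,0,0)=0,\qquad G^0(v,1,y,1)=1,\qquad G^0(1,0,1,0)=\alpha-\frac{B(1)}e.
\label{eq:G0}
\end{equation}

\paragraph{Step 2: a function of the required form.}
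Set
\[
G^1(v,w,y,z)\deq1-U(v+w,y+z)+z\,b_0(v+w).
\]
On the face $w=z=0$, both $G^0$ and $G^1$ equal $1-U(v,y)$. By \eqref{eq:U}, both have $w$-derivative $a$ and $z$-derivative $\beta$ there. With $D\deq G^1-G^0$ and $\sigma\deq w+z$, Taylor's theorem gives
\begin{equation}
|D|=O(\sigma^2),\qquad\|\nabla D\|=O(\sigma)\qquad\text{on }[0,1]^4.
\label{eq:taylor}
\end{equation}
On the same face, the second derivatives of $G^1$ are
\begin{gather*}
G^1_{vv}=G^1_{vw}=G^1_{ww}=a_v,\qquad G^1_{vy}=G^1_{wy}=a_y,\\
G^1_{vz}=G^1_{wz}=\beta',\qquad G^1_{yy}=G^1_{yz}=G^1_{zz}=0.
\end{gather*}
They are nonpositive, so every second derivative of $G^1$ is at most $O(\sigma)$ on $[0,1]^4$.

\paragraph{Step 3: interpolate on a logarithmic scale.}
Fix a smooth $\chi_0:\R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $\delta\in(0,1)$, let
\[
\chi(\sigma)\deq\chi_0\bigl(\delta\log(\delta/\sigma)\bigr),\qquad\chi(0)\deq1,\qquad\theta\deq\tfrac12\delta e^{-1/\delta}.
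\]
Then $\chi=1$ on $[0,2\theta]$ and $\chi=0$ on $[\delta,\infty)$, and both $|\sigma\chi'|$ and $|\sigma^2\chi''|$ are $O(\delta)$. By \eqref{eq:taylor}, the function $G^2\deq G^0+\chi(\sigma)D$ satisfies, entry by entry,
\[
\nabla G^2=\nabla G^0+O(\delta),\qquad\nabla^2G^2=(1-\chi)\nabla^2G^0+\chi\nabla^2G^1+O(\delta).
\]
Since $\chi$ vanishes for $\sigma\ge\delta$, there is $C_0>0$, independent of $\delta$, such that the first derivatives of $G^2$ are at least $-C_0\delta$ and its second derivatives are at most $C_0\delta$. Choose $\delta$ so that $e^4C_0\delta\le\min\{1,B(1)/(2e)\}$, and define
\[
G\deq\frac18\Bigl(G^2+e^4C_0\delta\bigl(1-e^{-(v+w+y+z)}\bigr)\Bigr).
\]
The added term has first derivatives at least $C_0\delta$ and second derivatives at most $-C_0\delta$, so $G$ has the derivative signs in (i). We have $G^2=G^0$ when $\sigma\in\{0,2\}$. Thus \eqref{eq:G0} gives the rest of (i), as well as $0\le G\le G(1,1,1,1)\le1/4$.

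If $w,z\le\theta$, then $G^2=G^1$, which proves (ii) with $b=b_0/8$. For a point as in (iii), monotonicity, (ii) and $b(1)=0$ give
\[
G(v,w,y,z)\le G(1-w,w,1-z,z)=G(1,0,1,0)\le\frac18\Bigl(\alpha-\frac{B(1)}{2e}\Bigr).
\]
Since $G(0,1,0,1)\ge1/8$, property (iii) holds with $\Delta=B(1)/(16e)$.
\end{proof}

We fix $G$, $\theta$ and $\Delta$ for the rest of the paper. Constants that depend on them are absolute.

\section{Toll Functions}
\label{sec:toll}

Let $H$ be the union of disjoint sets $H_1,\ldots,H_r$. A \emph{transversal} has exactly one element in each $H_i$, and a \emph{partial transversal} has at most one.

\begin{definition}[Toll family]
A \emph{$(d,\zeta)$-toll family} assigns a reward function $\phi_O$ on $H$ to every transversal $O$, so that for some function $q$ that does not depend on $O$:
\begin{enumerate}
\item[(T1)] $\phi_O(O)\ge1-\zeta$;
\item[(T2)] $\phi_O(S)=q(|S|/r)$ for every partial transversal $S$ with $|S\cap O|\le d$;
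\item[(T3)] $q\le\alpha$, and $1/4\le q(h)\le1/2$ for $h\in(1/3,2/3)$.
\end{enumerate}
\end{definition}

The first family hides many elements of $O$, with an error that is polynomially small in $r$.

\begin{lemma}
\label{lem:toll-one}
For $1\le d\le r$ there is a $(d,d/r)$-toll family.
\end{lemma}

\begin{proof}
Let $\zeta=d/r$. Define $p(s)=e^{-s}$ on $[0,\zeta]$ and $p(s)=e^{-\zeta}(1+\zeta-s)$ on $[\zeta,1]$. The function $p$ is positive, decreasing and convex. Hence
\[
\phi_O(S)\deq1-e^{-|S\setminus O|/r}\,p(|S\cap O|/r)
\]
is a reward function. Property (T1) follows from $p(1)\le\zeta$. Properties (T2) and (T3) hold with $q(h)=1-e^{-h}$, because $1-e^{-1/3}>0.28$ and $1-e^{-2/3}<0.49$.
\end{proof}

The second family hides only one element of $O$ at a time, but its error is superexponentially small.

\begin{lemma}
\label{lem:toll-two}
For all sufficiently large $r$ there is a $(1,1/r!)$-toll family.
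\end{lemma}

\begin{proof}
We use a weighted coverage function. For each $i\in[r]$ and $Y\subseteq[r]-i$ there is an item $(i,Y)$ of weight $(r-1-|Y|)!$. There is one further item $*$ of weight $1$. The element $o_i\in O\cap H_i$ covers all items $(i,Y)$. Each element of $H_j\setminus O$ covers $*$ and all items $(i,Y)$ with $j\in Y$. The total weight is $r!\sum_{j=0}^r1/j!$, and $\phi_O(S)$ is the fraction of this weight covered by $S$. The set $O$ covers every item except $*$, which gives (T1).

Let $S$ be a partial transversal that avoids $O$ and occupies the parts $X\subseteq[r]$, and put $s=|X|$. It leaves uncovered the weight $\sum_{Y\subseteq[r]\setminus X}(r-|Y|)!$, where the term $Y=[r]$ accounts for $*$. Thus $\phi_O(S)=q(s/r)$, where
\begin{equation}
1-q(s/r)=\Bigl(\sum_{j=0}^r\frac1{j!}\Bigr)^{-1}\sum_{j=0}^r\frac1{j!}\cdot\frac{\binom{r-s}j}{\binom rj}.
\label{eq:profile}
\end{equation}

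Now take $i\notin X$. Adding $o_i$ to $S$ covers new weight
\[
\sum_{Y\subseteq[r]\setminus(X+i)}(r-1-|Y|)!.
\]
Adding an element of $H_i\setminus O$ instead covers the items $(j,Y+i)$, for the same sets $Y$ and all $j\notin Y+i$. For $|Y|\le r-2$ there are $r-1-|Y|$ such items, each of weight $(r-2-|Y|)!$, so their total weight is again $(r-1-|Y|)!$. The term with $|Y|=r-1$ equals $1$ and occurs only when $X=\varnothing$, which is exactly when $*$ is newly covered. The two marginals are therefore equal, and (T2) follows.

By \eqref{eq:profile}, $q\le q(1)=1-(\sum_{j\le r}1/j!)^{-1}\le\alpha$. Comparing sampling with and without replacement, the ratio of binomial coefficients in \eqref{eq:profile} is within $j^2/r$ of $(1-s/r)^j$. Hence $q(h)=1-e^{-h}+O(1/r)$ uniformly in $h$, which gives (T3) for large $r$.
\end{proof}

\section{The Regret Lower Bound}
\label{sec:lower}

We first define a random instance. We then bound what the learner can infer from its feedback, and finally turn this bound into a bound on regret.

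\subsection{Instance Overview}

The proof uses a small constant $\eps_0\le1/2$, a small constant $c\le 1$ and a large constant $C$, chosen in this order. Assume that $C\log n\le k\le n/C$ and $T\le c\,T_{\max}(n,k)$. In particular, $n\ge C$ and $T\le n^4$. Put
\begin{equation}
\eps\deq\eps_0\min\bigl\{1,(nk/T)^{1/3}\bigr\},\qquad J\deq\lceil64\eps T\rceil,\qquad\rho\deq4^{-1/\theta}.
\label{eq:parameters}
\end{equation}
Fix an integer $r$ with $10\log n\le r\le\min\{k/2,\sqrt n\}$ and a $(d,\zeta)$-toll family on $r$ parts. Both are specified in the proof of Theorem~\ref{thm:lower}.

\paragraph{The matroid.}
There are $r$ heavy parts $H_1,\ldots,H_r$ of size $\lfloor n/(2r)\rfloor$, and $m\deq k-r$ light parts $L_1,\ldots,L_m$ of size $N\deq\lfloor n/(2m)\rfloor$. Each part has capacity one. Write $H$ and $L$ for the two unions. Leftover elements are attached to one of the parts and are ignored by every reward function, so we may assume that they are never played. Note that
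\begin{equation}
N\ge C/4,\qquad m^2N\ge nk/8,\qquad T\le2^m.
\label{eq:sizes}
\end{equation}

\paragraph{The hidden sets.}
Independently for each heavy part, choose a uniformly random $W_i\subseteq H_i$ of size $M\deq\lfloor\rho|H_i|\rfloor$, and then a uniformly random $o_i\in W_i$. For large $C$ we have $M\ge\rho n/(4r)$. Independently for each light part, choose a uniformly random $\kappa_i\in L_i$. Let
\[
W\deq\bigcup_iW_i,\qquad O\deq\{o_1,\ldots,o_r\},\qquad Z\deq\{\kappa_1,\ldots,\kappa_m\}.
\]
To a set $S$ we associate the numbers
\[
h\deq\frac{|S\cap H|}r,\qquad w\deq\frac{|S\cap W|}r,\qquad\ell\deq\frac{|S\cap L|}m,\qquad z\deq\frac{|S\cap Z|}m.
\]
An independent set is a \emph{probe} if $h\in(1/3,2/3)$. It \emph{opens the lock} if $w>\theta$ or $z>\theta$.

\paragraph{The rewards.}
Let $\phi(S)\deq\phi_O(S\cap H)$. Let $\psi(S)\deq G(h-w,w,\ell-z,z)$, with each argument capped at $1$; the caps are inactive on independent sets. A marginal of $\psi$ is the integral of a partial derivative of $G$ over a step of length $1/r$ or $1/m$, or is zero once the cap is reached. By Theorem~\ref{thm:lock}(i), $\psi$ is a reward function.

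Given the hidden sets, draw independently in each round
\begin{equation}
f_t\deq\begin{cases}\xi_t\,\phi&\text{with probability }1-\eps,\\ \xi'_t\,\psi&\text{with probability }\eps,\end{cases}
\label{eq:rewards}
\end{equation}
where $\xi_t$ is uniform on $[0,1]$ and $\xi_t'$ has density $2(1-s)$ on $[0,1]$. Every $f_t$ is a reward function, and
\[
\bar f=\frac{1-\eps}2\,\phi+\frac\eps3\,\psi.
\]
We bound the pseudo-regret on average over the hidden sets. We may therefore fix the learner's internal randomness and treat it as deterministic.

\subsection{Properties of the Feedback}

We compare the real interaction with two modified runs. All three use the same learner, the same hidden sets, and the same random choices in \eqref{eq:rewards}.
\begin{itemize}
\item In the \emph{$O$-blind run}, the value $\phi(S)$ in the feedback is replaced by $q(h)$.
\item In the \emph{$W$-blind run}, in addition, $\psi(S)$ is replaced by
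\begin{equation}
\widetilde\psi(S)\deq G(h,0,\ell-z',z')=\Gamma(h,\ell)+z'\,b(h),\qquad z'\deq\min\{z,\theta\}.
\label{eq:blind}
\end{equation}
This run stops early if the learner is about to play its $(J+1)$st probe.
\end{itemize}
By (T2), the real run agrees with the $O$-blind run until some play has $|S\cap O|>d$. By Theorem~\ref{thm:lock}(ii), the $O$-blind run agrees with the $W$-blind run until some play opens the lock or the latter run stops.

\begin{lemma}
\label{lem:O-hidden}
The probability that some play of the $O$-blind run has $|S\cap O|>d$ is at most
\[
\pi\deq T\Bigl(\frac{4r^2}{\rho n}\Bigr)^{d+1}.
\]
\end{lemma}

\begin{proof}
Given $W$, the run is independent of $O$. A fixed independent set contains each $o_i$ with probability at most $1/M$, independently over $i$. It therefore contains more than $d$ of them with probability at most $(r/M)^{d+1}$. A union bound over the $T$ plays completes the proof.
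\end{proof}

This lemma places no limit on the number of probes. The optimum stays hidden however much the learner explores.

\begin{lemma}
\label{lem:one-probe}
Fix an independent set $S$, and consider two values of $z\in[0,\ell]$ that differ by $1/m$. The corresponding feedback laws in the $W$-blind run are equal if $S$ is not a probe. If $S$ is a probe, their relative entropy is $O(\eps^2/m^2)$.
\end{lemma}

\begin{proof}
If $S$ is not a probe, then $b(h)=0$ in \eqref{eq:blind}. For a probe, put $\nu=\widetilde\psi(S)$ and $\nu_0=G(1/3,0,0,0)$. Then $0<\nu_0\le\nu\le1/4\le q(h)\le1/2$. The feedback is supported on $[0,q(h)]$, where its density is
\[
s\longmapsto\frac{1-\eps}{q(h)}+\eps\,\frac{2(\nu-s)_+}{\nu^2}.
\]
This density is at least $1$, and it is Lipschitz in $\nu$ with constant $6\eps/\nu_0^2$. The two values of $\nu$ differ by at most $\|b\|_\infty/m$. The claim follows from $\KL\le\chi^2$.
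\end{proof}

\begin{proposition}
\label{prop:closed}
If $\eps_0$ is small enough and $C$ is large enough, then the probability that some play of the $W$-blind run opens the lock is at most $\Delta/24$.
\end{proposition}

\begin{proof}
Let $\mathcal T$ be the transcript of the run. It is independent of $W$. A fixed independent set meets each $W_i$ with probability at most $\rho$, independently over $i$. Hence some play has $w>\theta$ with probability at most $T2^r\rho^{\theta r}=T2^{-r}\le n^{-2}$.

To handle $z$, we bound the information that $\mathcal T$ carries about the key. Fix a light part $i$ and the other key elements $\kappa_{-i}$. For $j\in L_i$, let $\Prb_j$ be the law of $\mathcal T$ when $\kappa_i=j$. Let $\Prb_0$ be its law when part $i$ has no key element. By Lemma~\ref{lem:one-probe} and the chain rule,
\[
\KL(\Prb_0\,\|\,\Prb_j)\le O(\eps^2/m^2)\;\E_0[\text{number of probes that contain }j].
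\]
There are at most $J$ probes, and each contains at most one element of $L_i$. By \eqref{eq:parameters} and \eqref{eq:sizes},
\[
\frac1N\sum_{j\in L_i}\KL(\Prb_0\,\|\,\Prb_j)=O\Bigl(\frac{\eps^2J}{m^2N}\Bigr)=O\Bigl(\frac{\eps^3T+\eps^2}{nk}\Bigr)=O(\eps_0^2).
\]
By the inequalities of Pinsker and Jensen, the average of $\TV(\Prb_0,\Prb_j)$ over $j$ is $O(\eps_0)$.

Let $\mathbb Q\deq\frac12\Prb_0+\frac1{2N}\sum_{j\in L_i}\Prb_j$. The likelihood ratio $d\Prb_j/d\mathbb Q$ is always at most $2N$. It is at most $4$ outside the event $\{d\Prb_j>2\,d\Prb_0\}$, and this event has $\Prb_j$-probability at most $2\,\TV(\Prb_0,\Prb_j)$. Thus
\[
\KL(\Prb_j\,\|\,\mathbb Q)\le\log4+2\,\TV(\Prb_0,\Prb_j)\log N.
\]
Mutual information is at most the average relative entropy to any fixed law. Averaging over $j$ and then over $\kappa_{-i}$ gives $I(\kappa_i;\mathcal T\mid\kappa_{-i})\le\log4+O(\eps_0)\log N$. Since the $\kappa_i$ are independent,
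\[
I(Z;\mathcal T)\le\sum_{i=1}^mI(\kappa_i;\mathcal T\mid\kappa_{-i})\le m\bigl(\log4+O(\eps_0)\log N\bigr).
\]

If $Z$ were independent of $\mathcal T$, some play would have $z>\theta$ with probability at most $T2^mN^{-\theta m}\le(4N^{-\theta})^m$. By \eqref{eq:fano}, the actual probability is at most
\[
\frac{\log8+O(\eps_0)\log N}{\theta\log N-\log4}=O\Bigl(\eps_0+\frac1{\log N}\Bigr).
\]
Since $N\ge C/4$ and $n\ge C$, the proposition follows.
\end{proof}

\subsection{Regret Analysis}

\begin{theorem}
\label{thm:lower}
There are absolute constants $c,c',C>0$ with the following property. For $C\log n\le k\le n/C$ and $1\le T\le c\,T_{\max}(n,k)$, there is a rank-$k$ partition matroid on $n$ elements, with unit capacities, such that every learner satisfies
\[
\bar R_\alpha(T)\ge c'\min\bigl\{T,(nk)^{1/3}T^{2/3}\bigr\}
\]
for some i.i.d.\ distribution of reward functions.
\end{theorem}

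\begin{proof}
We use the instance above and compare the learner with the base $O\cup Z$.

\paragraph{Step 1: bound the regret of the $O$-blind run.}
For the $t$th play $S_t$ of this run, with heavy fraction $h_t$, define
\[
X_t\deq\frac{1-\eps}2\bigl(\alpha\,\phi(O\cup Z)-q(h_t)\bigr)+\frac\eps3\bigl(\alpha\,\psi(O\cup Z)-\psi(S_t)\bigr).
\]
By (T1) and (T3), the first term is at least $-\zeta$. On a probe it is at least $\frac14(\alpha-\frac12)-\zeta\ge\frac1{32}-\zeta$. The second term is always at least $-\eps$. Since $O\subseteq W$, we have $\psi(O\cup Z)=G(0,1,0,1)$. By Theorem~\ref{thm:lock}(iii), the second term is at least $\eps\Delta/3$ unless $S_t$ opens the lock.

Suppose that no play of the $W$-blind run opens the lock. If that run lasts all $T$ rounds, the two runs coincide, and $\sum_tX_t\ge(\eps\Delta/3-\zeta)T$. If it stops early, the $O$-blind run contains more than $J$ probes, and
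\[
\sum_tX_t\ge\frac J{32}-\eps T-\zeta T\ge(\eps-\zeta)T\ge(\eps\Delta/3-\zeta)T.
\]
On the remaining event we use $\sum_tX_t\ge-(\eps+\zeta)T$. By Proposition~\ref{prop:closed},
\begin{equation}
\E\sum_tX_t\ge\Bigl(\frac{\eps\Delta}3-2\eps\cdot\frac\Delta{24}-\zeta\Bigr)T=\Bigl(\frac{\eps\Delta}4-\zeta\Bigr)T.
\label{eq:blind-regret}
\end{equation}

\paragraph{Step 2: return to the real run.}
Outside the event of Lemma~\ref{lem:O-hidden}, the real run coincides with the $O$-blind run, and $X_t=\alpha\bar f(O\cup Z)-\bar f(S_t)$ for all $t$. Both cumulative sums always lie in $[-T,T]$. By \eqref{eq:blind-regret}, the average pseudo-regret is at least $(\eps\Delta/4-\zeta-2\pi)T$. This is at least $\eps\Delta T/8$, which proves the theorem, provided that
\begin{equation}
\zeta\le\frac{\eps\Delta}{24}\qquad\text{and}\qquad\pi\le\frac{\eps\Delta}{24}.
\label{eq:conditions}
\end{equation}

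\paragraph{Step 3: choose the toll family.}
Let $\lambda\deq\min\{k,\sqrt n\}$. Once $c$ is fixed, a large enough $C$ makes $\lambda/\log n$ as large as we wish. In particular, we may assume that $c\,(\lambda/\log n)^3\ge1$ and that both values of $r$ below lie in the permitted range.

Suppose first that $T\le c\,nk(\lambda/\log n)^3$. Then $\eps\ge\eps_0c^{-1/3}(\log n)/\lambda$. Use Lemma~\ref{lem:toll-one} with $r=\lfloor\sqrt\rho\,\lambda/4\rfloor$ and $d=\lceil5\log n\rceil$. We obtain
\[
\zeta=\frac dr=O\Bigl(\frac{\log n}\lambda\Bigr),\qquad\pi\le n^44^{-d}\le n^{-2}\le\zeta.
\]
Hence \eqref{eq:conditions} holds for small $c$.

Otherwise, \eqref{eq:tmax} gives $nk\le T\le c\,n^{7/4}k^{1/4}/\log^3n$, and $\eps=\eps_0(nk/T)^{1/3}\ge\eps_0/n$. Use Lemma~\ref{lem:toll-two} with $r=\lceil10\log n\rceil$ and $d=1$. Then $\zeta=1/r!\le n^{-2}$, and
\[
\frac\pi\eps=O\Bigl(\frac{T\log^4n}{\eps\,n^2}\Bigr)=O\Bigl(\frac{T^{4/3}\log^4n}{\eps_0\,n^{7/3}k^{1/3}}\Bigr)=O\Bigl(\frac{c^{4/3}}{\eps_0}\Bigr).
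\]
Again \eqref{eq:conditions} holds for small $c$ and large $C$.
\end{proof}

A learner that observes $f_t(S_t)$ can generate a Bernoulli variable with that mean. The theorem therefore also applies to the stochastic model with one fixed reward function $\bar f$ and Bernoulli observations.

\section{A Matching Algorithm for General Matroids}
\label{sec:upper}

\subsection{Algorithm Overview}

Let $\M$ be any matroid. We discard its loops, so that $P(\M)$ contains the cube $[0,1/n]^{\U}$. For $x$ in the interior of $P(\M)$ and $u\in\R^{\U}$, define
\[
\Psi_x(u)\deq\max_{S\in\I}\ip u{\1_S-x}.
\]
This function grows linearly in every direction, so $e^{-\Psi_x}$ is integrable.

\begin{definition}[Polar distribution]
Draw $u$ with density proportional to $e^{-\Psi_x(u)}$, and let $A$ be the independent set of maximum $u$-weight, which is almost surely unique. The law of $A$ is the \emph{polar distribution} $\mu_x$.
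\end{definition}

\begin{lemma}
\label{lem:polar}
Let $A\sim\mu_x$ and $j\in\U$. Then $\Prb(j\in A)=x_j$. Moreover, for every nonincreasing function $\varphi$ on the subsets of $\U-j$,
\[
\E[\varphi(A-j)\mid j\in A]\ge\E[\varphi(A-j)].
\]
\end{lemma}

\begin{proof}
Condition on the coordinates $u_{-j}$. Almost surely, their subset sums are distinct. Let $A^0$ be the heaviest independent set that avoids $j$, and let $A^1$ be the heaviest subset of $\U-j$ for which $A^1+j$ is independent. By the greedy algorithm, an element of positive weight lies in $A^0$ exactly when it is not spanned by the heavier elements of $\U-j$. It lies in $A^1$ exactly when it is not spanned by those elements together with $j$. Hence $A^1\subseteq A^0$.

Put $s\deq u_j-\ip u{\1_{A^0}-\1_{A^1}}$. If $s<0$ then $A=A^0$, and if $s>0$ then $A=A^1+j$. Up to a function of $u_{-j}$, the value $\Psi_x(u)$ equals $s_+-x_js$. The two half-lines therefore have conditional masses proportional to $1/x_j$ and $1/(1-x_j)$, respectively, and so
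\[
\Prb(j\in A\mid u_{-j})=x_j.
\]
In particular, the event $j\in A$ is independent of $A^1$. Since $A^1\subseteq A-j$ in both cases,
\[
\E[\varphi(A-j)\mid j\in A]=\E[\varphi(A^1)]\ge\E[\varphi(A-j)].\qedhere
\]
\end{proof}

For a reward function $f$ and $A\sim\mu_x$, define the gain vector $g=g(f,x)$ by
\begin{equation}
g_j\deq\int_0^1e^{\tau-1}\,\E\bigl[\partial_jF(\tau\1_A)\bigm|j\in A\bigr]\,d\tau\ \ge0.
\label{eq:gain}
\end{equation}
Because of the conditioning, it involves only values of $f$ on subsets of $A$.

\begin{theorem}
\label{thm:linearization}
We have $\ip xg\le1$, and for every $O\in\I$,
\[
\alpha f(O)-\E f(A)\le\ip{\1_O-x}g.
\]
\end{theorem}

\begin{proof}
Let $Q(\tau)\deq\E F(\tau\1_A)$. Since $\Prb(j\in A)=x_j$,
\[
\ip xg=\int_0^1e^{\tau-1}\,\E\sum_{j\in A}\partial_jF(\tau\1_A)\,d\tau=\int_0^1e^{\tau-1}Q'(\tau)\,d\tau\le1.
\]
By Lemma~\ref{lem:multilinear}, $\partial_jF(\tau\1_A)$ is a nonincreasing function of $A-j$. Lemmas~\ref{lem:polar} and~\ref{lem:multilinear} thus give
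\[
\ip{\1_O}g\ge\int_0^1e^{\tau-1}\,\E\sum_{j\in O}\partial_jF(\tau\1_A)\,d\tau\ge\alpha f(O)-\int_0^1e^{\tau-1}Q(\tau)\,d\tau.
\]
Subtract, and use $\int_0^1e^{\tau-1}(Q+Q')\,d\tau=Q(1)=\E f(A)$.
\end{proof}

\paragraph{Bandit estimator.}
Suppose that $|A|=a\ge1$. Define
\begin{align*}
\omega_s&\deq\int_0^1e^{\tau-1}\tau^s(1-\tau)^{a-1-s}\,d\tau&&(0\le s\le a-1),\\
p_s&\deq\frac{(s+1)^{-1/2}+(a-s+1)^{-1/2}}{2\sum_{i=1}^{a+1}i^{-1/2}}&&(0\le s\le a).
\end{align*}
To \emph{thin} $A$, draw a size $s$ with probability $p_s$, and then a uniformly random $S\subseteq A$ of that size. Set
\begin{equation}
\sigma_j\deq\frac{\binom as}{p_s}\cdot\begin{cases}\omega_{s-1}&j\in S,\\-\omega_s&j\in A\setminus S,\\0&j\notin A.\end{cases}
\label{eq:coefficients}
\end{equation}
If $A$ is empty, let $S=\varnothing$ and $\sigma=0$.

Algorithm~\ref{alg:main} performs mirror ascent over
\[
K\deq(1-\gamma)P(\M)+\frac\gamma{2n}\1_{\U},
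\]
which lies in the interior of $P(\M)$. It uses the regularizer $\Phi(x)\deq-2\sum_j\sqrt{x_j}$ \citep{abl14}, whose Bregman divergence is $D_\Phi(y,x)=\sum_j(\sqrt{y_j}-\sqrt{x_j})^2/\sqrt{x_j}$.

\begin{algorithm}[ht]
\caption{Polar-Sampling Bandit}
\label{alg:main}
\KwIn{Matroid $\M$; exploration probability $\gamma\in(0,1]$; learning rate $\eta>0$.}
Let $x_1$ minimize $\Phi$ over $K$.\;
\For{$t=1,\ldots,T$}{
 Draw $A_t\sim\mu_{x_t}$, and toss a coin that shows heads with probability $\gamma$.\;
 \eIf{the coin shows heads}{
  Thin $A_t$ to obtain $S_t$ and the coefficients \eqref{eq:coefficients}.\;
  Play $S_t$, and set $\wh g_{t,j}=\sigma_jf_t(S_t)/(\gamma x_{t,j})$ for all $j$.\;
 }{
  Play $S_t=A_t$, and set $\wh g_t=0$.\;
 }
 Let $x_{t+1}$ maximize $\eta\ip x{\wh g_t}-D_\Phi(x,x_t)$ over $x\in K$.\;
}
\end{algorithm}

\subsection{Properties of the Bandit Estimator}

Every play is a subset of $A_t$ and is therefore independent. Write $g_t\deq g(f_t,x_t)$, and let $\E_t$ denote expectation given the first $t-1$ rounds.

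\begin{lemma}
\label{lem:estimator}
For all $t$ and $j$,
\[
\E_t[\wh g_{t,j}]=g_{t,j},\qquad\E_t[\wh g_{t,j}^{\,2}]\le\frac{32}{\gamma x_{t,j}},\qquad|\wh g_{t,j}|\le\frac{8\sqrt k}{\gamma x_{t,j}}.
\]
\end{lemma}

\begin{proof}
The event that the coin shows heads and $j\in A_t$ has probability $\gamma x_{t,j}$, and $\wh g_{t,j}=0$ outside it. Condition on this event and on $A_t=A$. Then
\[
\E[\sigma_jf_t(S)]=\sum_{Y\subseteq A-j}\omega_{|Y|}\bigl(f_t(Y+j)-f_t(Y)\bigr)=\int_0^1e^{\tau-1}\partial_jF_t(\tau\1_A)\,d\tau,
\]
where $F_t$ is the multilinear extension of $f_t$. With \eqref{eq:gain}, this proves unbiasedness.

The beta integral gives $\omega_s\le1/\bigl(a\binom{a-1}s\bigr)$. Hence $|\sigma_j|\le1/(sp_s)$ if $j\in S$, and $|\sigma_j|\le1/((a-s)p_s)$ otherwise. The denominator of $p_s$ is at most $4\sqrt{2a}$. It follows that $p_s\ge1/(8\sqrt{as})$ for $s\ge1$, and we have $p_s=p_{a-s}$. Therefore $|\sigma_j|\le8\sqrt a\le8\sqrt k$, and
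\[
\E[\sigma_j^2]\le2\sum_{s=1}^ap_s\cdot\frac sa\cdot\frac1{(sp_s)^2}\le16\sum_{s=1}^a\frac1{\sqrt{as}}\le32.
\]
The remaining two claims follow because $0\le f_t\le1$.
\end{proof}

\subsection{Regret Analysis}

For $T<nk$, the trivial bound $R_\alpha(T)\le T$ suffices for Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:upper}
Let $T\ge nk$. With $\gamma=(nk/T)^{1/3}$ and $\eta=\gamma^2/(24\sqrt{nk})$, Algorithm~\ref{alg:main} satisfies
\[
R_\alpha(T)\le54\,(nk)^{1/3}T^{2/3}.
\]
\end{theorem}

\begin{proof}
Let $O$ be a best independent set in hindsight, and put $y\deq(1-\gamma)\1_O+\frac\gamma{2n}\1_{\U}\in K$.

\paragraph{Step 1: reduce to linear regret.}
By Theorem~\ref{thm:linearization} and $g_t\ge0$,
\[
\ip{y-x_t}{g_t}\ge(1-\gamma)\ip{\1_O-x_t}{g_t}-\gamma\ge\alpha f_t(O)-\E_tf_t(A_t)-2\gamma.
\]
Thinning loses at most $\gamma$ in expected reward per round. By unbiasedness,
\begin{equation}
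R_\alpha(T)\le3\gamma T+\E\sum_t\ip{y-x_t}{\wh g_t}.
\label{eq:reduction}
\end{equation}

\paragraph{Step 2: bound the linear regret.}
The optimality condition for $x_{t+1}$ gives
\[
\eta\ip{y-x_t}{\wh g_t}\le D_\Phi(y,x_t)-D_\Phi(y,x_{t+1})+\bigl[\eta\ip{x_{t+1}-x_t}{\wh g_t}-D_\Phi(x_{t+1},x_t)\bigr].
\]
Fix $j$, write $\sqrt{x_{t+1,j}}=(1+\delta)\sqrt{x_{t,j}}$, and put $\nu=\eta\,\wh g_{t,j}\sqrt{x_{t,j}}$. Lemma~\ref{lem:estimator} and $x_{t,j}\ge\gamma/(2n)$ imply $|\nu|\le8\eta\sqrt{2nk}/\gamma^{3/2}\le1/2$. Coordinate $j$ contributes to the bracket the amount
\[
\sqrt{x_{t,j}}\,\bigl(2\nu\delta-(1-\nu)\delta^2\bigr)\le\frac{\sqrt{x_{t,j}}\,\nu^2}{1-\nu}\le2\eta^2x_{t,j}^{3/2}\,\wh g_{t,j}^{\,2}.
\]
On $K$ we have $\sum_j\sqrt{x_j}\le\sqrt{nk}$. By Lemma~\ref{lem:estimator}, the bracket thus has expectation at most $64\eta^2\sqrt{nk}/\gamma$. The choice of $x_1$ gives $D_\Phi(y,x_1)\le\Phi(y)-\Phi(x_1)\le2\sqrt{nk}$. Summing over $t$ and using \eqref{eq:reduction} and $nk=\gamma^3T$, we conclude that
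\[
R_\alpha(T)\le3\gamma T+\frac{2\sqrt{nk}}\eta+\frac{64\eta\sqrt{nk}\,T}\gamma=\Bigl(3+48+\frac83\Bigr)\gamma T\le54\,\gamma T.\qedhere
\]
\end{proof}

\appendix

\section{Sampling the Polar Distribution}
\label{app:sampling}

As in \citet{wz26}, we use real arithmetic and an independence oracle.

\begin{proposition}
For $x\in K$ and $\delta\in(0,1)$, an independent set whose law is within total variation distance $\delta$ of $\mu_x$ can be sampled in time polynomial in $n$, $1/\gamma$ and $\log(1/\delta)$.
\end{proposition}

\begin{proof}
The function $\Psi_x$ is positively homogeneous, and the maximum-weight independent set depends only on the direction of $u$. We may therefore draw $u$ uniformly from the convex body $\{\Psi_x\le1\}$ instead. Membership in this body is decided by the greedy algorithm. Since $x+[-\frac\gamma{2n},\frac\gamma{2n}]^{\U}\subseteq P(\M)$,
\[
\frac\gamma{2n}\|u\|_1\le\Psi_x(u)\le\|u\|_1.
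\]
The body thus lies between the Euclidean balls of radii $n^{-1/2}$ and $2n/\gamma$ about the origin. Hit-and-run started at the origin comes within distance $\delta$ of the uniform law in time polynomial in the dimension, the ratio of the two radii, and $\log(1/\delta)$ \citep{lv06}.
\end{proof}

With $\delta=T^{-2}$, the implemented run can be coupled with the ideal run so that they differ with probability at most $1/T$. This adds at most $1$ to the regret bound of Theorem~\ref{thm:upper}, and every play remains feasible. After an affine change of variables, the update of $x_t$ maximizes a separable concave function over $P(\M)$. The decomposition algorithm of \citet{groenevelt91} reduces this to polynomially many submodular minimizations and one-dimensional monotone equations. Each round is therefore oracle-polynomial.

\end{document}
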